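# A Universality Theorem for the Optimal Outputs and Prices of the Dynamic Leontief Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the dynamic Leontief model one maximizes $\int_0^2 a\cdot z(t)\,dt$ subject to $z(t)\ge 0$ and $Bz(t)\le c+\int_0^t z(s)\,ds$. Tyndall's duality theorem guarantees optimal programs and optimal prices. We ask what the set of optimal outputs $\int_0^2 z\,dt$ can look like.

**THEOREM.** For each $d$ there are one non-negative integer matrix $B$ of order $O(d)$ and one positive integer vector $a$ with the following property. Every non-empty compact convex subset of $\mathbb R^d$ is affinely isomorphic to the set of optimal outputs for some positive initial stock $c$.

The subsets of the unit simplex that arise as coordinate projections of optimal outputs with rational data are exactly the non-empty, effectively closed, convex ones. A companion theorem gives universality for optimal prices. If negative coefficients are admitted, every continuous concave function from a simplex to $[0,1]$ is a restriction of the value function of one continuous linear program with constant matrices. Finally, there is a Leontief model with integer data in which no optimal program and no optimal system of prices is computable.

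## Table of Contents

1. Preface
2. Statement of the Universality Theorem
3. Constraint Systems: An Example
4. A Discrete Network
5. The Network in Continuous Time
6. The Main Lemma
7. Embedding in the Primal Problem
8. Embedding in the Dual Problem
9. Proof of the Universality Theorem
10. Related Results
11. An Application: A Leontief Model with No Computable Solution
12. Bibliography

## 1. PREFACE

Tyndall [1] proved a duality theorem for a class of Bellman's bottleneck problems [2], and applied it to a continuous version of the Leontief model of Dorfman, Samuelson and Solow [3]. His aim was to extend the basic theorems of finite linear programming. Another such theorem says that the optimal solutions form a polyhedron. The main result of this paper shows what replaces it. In continuous time one fixed technology produces every compact convex set of a given dimension as its set of optimal outputs. Only the initial stock has to be varied, and only along one parabola.

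The known structure theory points the other way. Under suitable assumptions, separated problems have optimal solutions with finitely many breakpoints [4], and can be solved by a finite simplex method [5]. Shindin and Weiss [6] extend the method to problems in measures, and observe that the Leontief problem with optimized capacities lies outside their class. We know of no earlier description of the optimal sets of that problem.

The closest results concern other objects. Boldrin and Montrucchio [7] realize arbitrary smooth policy functions in optimal growth, but their model is nonlinear and depends on the function to be realized. Grząślewicz [8] constructs a compact convex set in $\mathbb R^{d+2}$ having every closed convex subset of the unit ball of $\mathbb R^d$ as a section, but it is not described by finite linear data. A recent universality theorem for entropy and rank cones [9] also involves effectively closed convex sets. Semidefinite programming is not universal even for convex semialgebraic sets [10].

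Several ingredients are borrowed. Our clock is related to the chattering examples of Fuller and Robbins [11]. Infinitely many steps of a computation are fitted into a finite time in [12]. The coding of stacks in piecewise linear networks is that of Siegelmann and Sontag [13]. Monniaux [14] carries a number together with its square so that taking convex hulls cannot blur it. Our task is to force such a computation by finitely many linear inequalities with constant, non-negative coefficients.

Section 2 states the results. Sections 3–6 show that a constant system of inequalities can follow an arbitrary infinite schedule of linear technologies. Sections 7–9 transfer this to the Leontief model, and Sections 10 and 11 prove the remaining theorems. All the results concern exact optimality for special data. Nothing is claimed about generic data or stability under perturbation.

## 2. STATEMENT OF THE UNIVERSALITY THEOREM

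Let $B$ and $C$ be $M\times N$ matrices, let $a\in\mathbb R^N$ and $c\in\mathbb R^M$, and let $T>0$. All data are constant in time.

**PRIMAL PROBLEM.** Maximize $\int_0^T a\cdot z\,dt$ over bounded measurable $z\ge0$ satisfying $Bz(t)\le c+\int_0^t Cz\,ds$.

**DUAL PROBLEM.** Minimize $\int_0^T w\cdot c\,dt$ over bounded measurable $w\ge0$ satisfying $w(t)B\ge a+\int_t^T wC\,ds$.

Inequalities are understood almost everywhere, and functions equal almost everywhere are identified. By [1, Lemma 5], requiring the inequalities everywhere would change nothing. Tyndall's hypotheses are:

I. If $x\ge0$ and $Bx\le 0$, then $x=0$.

II. $B$, $C$ and $c$ are non-negative.

Under I and II both problems have optimal solutions, and their values agree [1, Theorem 1].

By a *Leontief model* we mean the case in which $M=N$, $C$ is the identity, $B\ge0$ has no zero column, $c\ge0$, and $T=2$. This is the model of [1, Section 13] with zero consumption matrix, and it satisfies I and II. Here $z_j$ is the rate of production of good $j$. The $i$th constraint says that the capital of type $i$ in use cannot exceed the stock of good $i$. Other horizons are obtained by rescaling time.

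Define
$$\operatorname{Opt}=\Big\{\int_0^T z\,dt: z\text{ optimal}\Big\},\qquad \operatorname{Opt}^*=\Big\{\int_0^T w\,dt: w\text{ optimal}\Big\}.$$
Thus $\operatorname{Opt}$ is the face of the set of attainable outputs on which the valuation $a$ is largest.

Let $\Delta_d=\{x\in\mathbb R^d:x\ge0,\ \sum x_i\le1\}$. Every compact set in $\mathbb R^d$ is homothetic to a subset of $\Delta_d$. A convex set $S\subset\mathbb R^N$ *displays* $K\subset\mathbb R^d$ if projection on the first $d$ coordinates maps $S$ one-to-one onto $K$. In that case $S$ and $K$ are affinely isomorphic. A compact convex set is *effectively closed* if it is the intersection of a computable sequence of closed half-spaces with rational coefficients.

**THEOREM 1.** For each $d\ge1$ there exist a non-negative integer matrix $B$ of order $N=O(d)$ with no zero column, a positive integer vector $a$, and rational vectors $c_0,c_1,c_2$, for which the following holds.

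*Hypothesis:* $K\subset\Delta_d$ is non-empty, compact and convex.

*Conclusion:* There is $\theta\in[0,1]$ such that $c=c_0+\theta c_1+\theta^2c_2$ is positive and, in the Leontief model $(B,a,c)$, the set $\operatorname{Opt}$ displays $K$. If $K$ is effectively closed, $\theta$ can be taken rational.

The order of $N$ is best possible, since $N\ge d$ is necessary.

**THEOREM 2.** Theorem 1 remains true, with another matrix $B$, when $a$ and $c$ exchange roles and $\operatorname{Opt}$ is replaced by $\operatorname{Opt}^*$.

**THEOREM 3.** A set $K\subset\Delta_d$ is the projection of $\operatorname{Opt}$ on the first $d$ coordinates, for some problem with rational $B,C,a,c,T$ satisfying I and II, if and only if $K$ is non-empty, compact, convex and effectively closed.

For example, Tarski's decision procedure shows that every compact convex semialgebraic set defined over $\mathbb Q$ is effectively closed.

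Without Hypothesis II the value function itself is universal. Write $V(c)$ for the primal value as a function of $c$.

**THEOREM 4.** For each $d\ge1$ there exist integer $B,C,a$ satisfying Hypothesis I, with $M,N=O(d)$ and $T=2$, together with a rational matrix $D$ and rational vectors $c_0,c_1,c_2$, for which the following holds. For every continuous concave $f:\Delta_d\to[0,1]$ there is $\theta\in[0,1]$ such that
$$V(c_0+\theta c_1+\theta^2c_2+Dx)=f(x)\qquad(x\in\Delta_d).$$
If $\{(x,r):x\in\Delta_d,\ 0\le r\le f(x)\}$ is effectively closed, $\theta$ can be taken rational.

Call a function $z$ *computable* if some algorithm, given rational $t\in[0,2]$ and $\varepsilon>0$, returns $\int_0^t z\,ds$ to within $\varepsilon$.

**THEOREM 5.** There is a Leontief model with integer $B$ and positive integer $a,c$ in which no optimal solution of the primal problem, and no optimal solution of the dual problem, is computable.

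## 3. CONSTRAINT SYSTEMS: AN EXAMPLE

We first work without an objective and without restrictions on signs. A *constraint system* consists of integer matrices $E,F$ and a real vector $b$. A *solution* is a measurable $z:[0,2]\to[0,1]^n$ such that
$$Ez(t)\le b+\int_0^t Fz\,ds.\tag{3.1}$$
The components of $z$ are called *controls*. We describe such systems with the help of three conventions.

(i) A control with values in $[-R,R]$ is allowed, since it is an affine function of one with values in $[0,1]$. We always include a control constrained to equal $1$.

(ii) A *state* is an initial value plus the integral of a rational affine function of the controls. A weak linear inequality with rational coefficients among controls and states is a row of (3.1), once denominators are cleared. The initial values enter only $b$, affinely and with rational coefficients. One state can be made the derivative of another by introducing a control constrained to equal it.

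(iii) Suppose a control $u$ is forced to take only the values $0$ and $1$, and let $L$ be an affine expression in controls and states. The condition "$L=0$ when $u=1$" stands for $-R(1-u)\le L\le R(1-u)$.

The integer $R$ is fixed large enough for the solutions we exhibit, all of which are bounded uniformly in the parameters. Its size plays no part in the uniqueness arguments.

Put
$$\tau_n=2^{-n},\qquad t_n=2-2\tau_n,\qquad I_n=[t_n,t_{n+1}).$$
The *periods* $I_0,I_1,\dots$ have lengths $\tau_n$ and fill $[0,2)$.

**EXAMPLE (the clock).** Take controls $u_0,u_1,u_2\ge0$ with sum $1$, and states $p_0,p_1,p_2$. Indices are read modulo $3$. Require
$$p_i''=u_i+\tfrac18u_{i+1}-\tfrac34u_{i+2},\qquad p_i\ge0.$$
The initial values of $(p_i,p_i')$ for $i=0,1,2$ are $(\frac12,-1)$, $(\frac14,\frac14)$ and $(0,0)$.

One may think of three vehicles, at distances $p_i$ from a wall, which share one brake. At each moment one of them can avoid the wall only by taking the whole brake.

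**LEMMA 1.** The clock has exactly one solution. In it $u_i=1$ on $I_n$ if $i\equiv n$, and $u_i=0$ on $I_n$ otherwise.

**PROOF.** Write $\tau=\tau_n$. Suppose that at time $t_n$, as is true for $n=0$,
$$(p_n,p_n')=(\tfrac12\tau^2,-\tau),\quad (p_{n+1},p_{n+1}')=(\tfrac14\tau^2,\tfrac14\tau),\quad (p_{n+2},p_{n+2}')=(0,0).\tag{3.2}$$
We have $p_n''\le1$, with equality only when $u_n=1$. Hence
$$p_n(t_{n+1})=-\tfrac12\tau^2+\int_{I_n}(t_{n+1}-t)\,p_n''\,dt\le0,$$
and the constraint $p_n\ge0$ forces $u_n=1$ on $I_n$.

The accelerations of $p_n,p_{n+1},p_{n+2}$ on $I_n$ are then $1,-\frac34,\frac18$. At $t_{n+1}$ the three pairs are $(0,0)$, $(\frac18\tau^2,-\frac12\tau)$ and $(\frac1{16}\tau^2,\frac18\tau)$. This is (3.2) for $n+1$.

These functions do satisfy the constraints. On $I_n$ the first and third are non-negative multiples of squares, and the second is concave with positive end values. ∎

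## 4. A DISCRETE NETWORK

A *network* is a finite set of nodes. Each node $j$ has two predecessors $k,l$, possibly equal, and a rational gain $\alpha_j>0$. A *run* is a sequence of vectors $\xi(n)$, with all components in $[0,1]$, such that
$$\xi_j(n+1)=1-\alpha_j\min\{\xi_k(n),\xi_l(n)\}.\tag{4.1}$$

**LEMMA 2.** Let $\mathcal A$ be a finite alphabet and $\sigma_0\in\mathcal A$. There exist a network with distinguished nodes $o(\sigma)$, $\sigma\in\mathcal A$, and rational vectors $\xi^0,\xi^1$, with the following property. For every infinite word $\sigma_0\sigma_1\cdots$ there are $\theta\in[0,1]$ and integers $0=n_0<n_1<\cdots$ such that $\xi(0)=\xi^0+\theta\xi^1$ starts a run in which
$$\xi_{o(\sigma)}(n)=\begin{cases}1&\text{if }n=n_k\text{ and }\sigma=\sigma_k\text{ for some }k,\\0&\text{otherwise.}\end{cases}$$
If the word is computable, $\theta$ can be taken rational and $(n_k)$ computable.

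**PROOF.** Consider machines with finitely many internal states and finitely many stacks, each holding an infinite binary sequence. In each internal state the machine either pushes a specified bit on a specified stack, or pops a specified stack. The next internal state may depend on the bit popped. Some internal states carry a letter of $\mathcal A$, and these letters, in the order visited, form the output. All stacks but the first start filled with zeros.

There is one such machine, whose initial state carries $\sigma_0$, that can output every infinite word beginning with $\sigma_0$. The first bit of the first stack selects one of two modes. In the first mode the machine reads the remaining letters from that stack in a code of fixed length. In the second it reads a finite self-delimiting program and runs it on a universal Turing machine, whose tape is kept on two stacks [15]. A computable word can therefore be produced from a stack containing finitely many ones. Add a dummy internal state, carrying no letter, which pushes $0$ forever.

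Encode a stack $(\epsilon_1,\epsilon_2,\dots)$ by $\theta=\sum2\epsilon_k3^{-k}$. Then $1-\theta$ encodes the complementary sequence, and $\theta$ is rational if there are finitely many ones. The *code* of a configuration consists of $\theta$ and $1-\theta$ for each stack, the indicator of each internal state, and the indicator of each letter.

Two nodes of gain $1$ which are each other's only predecessor keep the values $\kappa$ and $1-\kappa$ forever, so constants are available. With the constant $\min\{1,1/\alpha\}$ as one predecessor, a node computes $\max\{1-\alpha x,0\}$. Nodes of gain $1$ compute $1-x$ and $1-\min\{x,y\}$. Two successive layers of nodes therefore compute any of
$$x,\quad \min\{x,y\},\quad\max\{x,y\},\quad L_\alpha(x)=\min\{\alpha x,1\},\quad U_\alpha(x)=\max\{1-\alpha(1-x),0\},$$
and all intermediate values stay in $[0,1]$.

These operations suffice for one step of the machine:

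- Pushing $0$ or $1$ replaces $\theta$ by $L_{1/3}(\theta)$ or $U_{1/3}(\theta)$.
- The top bit is $\epsilon=U_3(L_{3/2}(\theta))$, and $1-\epsilon$ is the same function of $1-\theta$.
- Popping replaces $\theta$ by $\max\{\min\{1-\epsilon,L_3(\theta)\},U_3(\theta)\}$.
- The number $1-\theta$ is updated by the same formulas with the bits complemented.
- The correct update is selected by taking its minimum with the indicator of each internal state and then the maximum over the internal states. The new indicators are maxima of minima of the old indicators, the bits $\epsilon$ and the bits $1-\epsilon$.

After padding with identities, we have a layered circuit of some depth $h$ that maps the code of a configuration to the code of its successor. Identify its last layer with layer $0$.

Put the code of the initial configuration in layer $0$. Fill the other layers with the values they receive from the dummy configuration with zero stacks, which is its own successor. At time $mh$ layer $0$ then holds the code of the machine after $m$ steps. At all other times it holds the dummy code.

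Let $o(\sigma)$ be the indicator of $\sigma$ in layer $0$. The only initial values that depend on the word are the numbers $\theta$ and $1-\theta$ of the first stack. ∎

## 5. THE NETWORK IN CONTINUOUS TIME

We represent the number $\xi_j(n)$ by the duration of a pulse in the period $I_n$.

**LEMMA 3.** For every network there is a constraint system containing the clock, with a control $X_j$ for each node, that has the following properties. The matrices $E,F$ do not depend on $\xi(0)$, and $b$ is a rational affine function of the numbers $\xi_j(0)$ and $\xi_j(0)^2$. If $\xi(0)$ starts a run, the system has exactly one solution. In it
$$X_j=1\text{ on the last }\xi_j(n)\tau_n\text{ units of time in }I_n,\qquad X_j=0\text{ on the rest of }I_n.\tag{5.1}$$

**PROOF.** For a node $j$ with predecessors $k,l$, take controls $X_j,m_j\in[0,1]$ with
$$m_j\le X_k,\qquad m_j\le X_l,\qquad m_j\ge X_k+X_l-1.$$
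Where $X_k$ and $X_l$ are $0$ or $1$, these force $m_j=\min\{X_k,X_l\}$.

Put $\gamma_j=2/\alpha_j$. For each $i$ modulo $3$ take states $Y_{ji},Q_{ji}\ge0$, whose derivatives are controls subject to
$$\begin{array}{lll}
Y_{ji}'=m_j,& Q_{ji}'=Y_{ji}&\text{when }u_i=1,\\[2pt]
Y_{ji}'=-\gamma_j(1-X_j),\quad& Q_{ji}'=-\gamma_jY_{ji}\quad&\text{when }u_{i+1}=1,\\[2pt]
Y_{ji}'=0,& Q_{ji}'=0&\text{when }u_{i+2}=1.
\end{array}$$
We show by induction that, at time $t_n$,
$$Y_{j,n-1}=\gamma_j(1-\xi_j(n))\tau_n,\qquad Q_{j,n-1}=\tfrac12Y_{j,n-1}^2,\tag{5.2}$$
while the other two pairs belonging to $j$ vanish. For $n=0$ this is our choice of initial values.

Assume (5.2), and write $Y,Q$ for $Y_{j,n-1},Q_{j,n-1}$, with $Y_0=Y(t_n)$. On $I_n$ the second line of equations applies to this pair. Since $Y\ge 0$ and $Y'\ge-\gamma_j$,
$$Y(t)\ge\max\{Y_0-\gamma_j(t-t_n),0\}.\tag{5.3}$$
As $Y_0/\gamma_j\le\tau_n$, the right side has integral $Y_0^2/2\gamma_j$ over $I_n$. Therefore
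$$0\le Q(t_{n+1})=\tfrac12Y_0^2-\gamma_j\int_{I_n}Y\,dt\le0.$$
So equality holds in (5.3). This gives (5.1) on $I_n$, and $Y=Q=0$ at $t_{n+1}$.

The argument applies to every node. Hence $m_j$ is the indicator of the last $\mu\tau_n$ units of $I_n$, where $\mu=\min\{\xi_k(n),\xi_l(n)\}$. The pair $(Y_{jn},Q_{jn})$ starts from zero and obeys the first line of equations, so it reaches $(\mu\tau_n,\frac12\mu^2\tau_n^2)$. By (4.1),
$$\mu\tau_n=\gamma_j(1-\xi_j(n+1))\tau_{n+1}.$$
The third pair stays at zero. This proves (5.2) for $n+1$.

Every control has now been determined. Conversely, the functions just found satisfy all the constraints, with bounds that depend only on the gains. ∎

## 6. THE MAIN LEMMA

Fix a number $r$ of *registers*, and let $|\cdot|$ denote the sum of the absolute values of the components. An *activity* is a pair of non-negative rational vectors in $\mathbb R^r$, its input and its output, such that
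$$|\text{input}|\ge1,\qquad |\text{output}|\le2\,|\text{input}|.$$
An *instruction* $\sigma$ is a finite list of activities. Their inputs and outputs form the columns of matrices $G_\sigma$ and $H_\sigma$. A *schedule* is an infinite sequence of instructions $\sigma_0,\sigma_1,\dots$. A *plan* for the schedule, starting from $v_0$, is a sequence of vectors of activity levels $f_k\ge0$ with
$$G_{\sigma_k}f_k=v_k,\qquad v_{k+1}=H_{\sigma_k}f_k\qquad(k\ge0).$$
Thus the contents of the registers must be used up exactly at each step. If $|v_0|\le1$, then $|f_k|\le|v_k|\le2^k$.

**LEMMA 4.** Let $\mathcal A$ be a finite set of instructions, let $\sigma_0\in\mathcal A$, and let $v_0\ge0$ be rational with $|v_0|\le1$. There exist integer matrices $E,F$ and rational vectors $b_0,b_1,b_2$ with the following property. Among the controls there is a vector $g^{\sigma,i}$ for each $\sigma\in\mathcal A$ and each $i$ modulo $3$. For every schedule from $\mathcal A$ beginning with $\sigma_0$ there are $\theta\in[0,1]$ and integers $0=n_0<n_1<\cdots$ such that, when $b=b_0+\theta b_1+\theta^2b_2$:

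(a) The formula
$$f_k=4^{n_k}\int_{I_{n_k}}g^{\sigma_k,n_k}\,dt$$
maps the set of solutions of (3.1) onto the set of plans.

(b) The plan determines $\int_0^2z\,dt$. If $\sigma_0$ does not recur in the schedule, then $\int_0^2g^{\sigma_0,0}\,dt=f_0$.

(c) If the schedule is computable, $\theta$ can be taken rational and $(n_k)$ computable.

For a fixed number of instructions, the numbers of rows and controls are at most a constant times the sum of $r$ and the total number of activities.

**PROOF.** Apply Lemma 3 to the network of Lemma 2. Then $b$ has the required form, (c) holds, and $X_{o(\sigma)}$ is the indicator of the union of those periods $I_{n_k}$ for which $\sigma_k=\sigma$.

Adjoin an idle instruction, for which $G$ and $H$ are the identity, and assign it to all the other periods. Its indicator is $1-\sum_{\sigma\in\mathcal A}X_{o(\sigma)}$. Inserting idle steps does not change the set of plans, since the levels of an idle step are determined. We may therefore index the extended schedule and its plans by the period $n$.

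For each instruction $\sigma$, including the idle one, let $g^{\sigma,i}$ have one component in $[0,1]$ for each activity. Require each component to be at most $u_i$, and at most the indicator of $\sigma$. On $I_n$ only $g^{\sigma_n,n}$ can then be non-zero.

Take vector states $W_0,W_1,W_2$, with initial values $v_0,0,0$, and require
$$W_i'=-\sum_\sigma G_\sigma g^{\sigma,i}+\frac14\sum_\sigma H_\sigma g^{\sigma,i-1},\qquad W_i=0\ \text{ when }u_{i+1}=1.$$

Given a solution, put $f_n=4^n\int_{I_n}g^{\sigma_n,n}\,dt$. Suppose that at time $t_n$ we have $W_n=4^{-n}v_n$ and $W_{n+1}=W_{n+2}=0$. At time $t_{n+1}$,
$$W_n=4^{-n}(v_n-G_{\sigma_n}f_n),\qquad W_{n+1}=4^{-n-1}H_{\sigma_n}f_n,\qquad W_{n+2}=0.$$
The state $W_n$ is continuous and vanishes on $I_{n+1}$, so $G_{\sigma_n}f_n=v_n$. By induction $(f_n)$ is a plan.

Conversely, given a plan, let $g^{\sigma_n,n}$ equal the constant $2^{-n}f_n$ on $I_n$, and let the other vectors $g^{\sigma,i}$ vanish there. The components lie in $[0,1]$ because $|f_n|\le2^n$. The same calculation shows that all the constraints hold, with $|W_i|\le1$. This proves (a).

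The plan determines the integral of each $g^{\sigma,i}$ over each period, and all other controls are unique by Lemma 3. This gives (b). The network depends only on the number of instructions, and each activity and each register adds a bounded number of rows and controls. ∎

## 7. EMBEDDING IN THE PRIMAL PROBLEM

We must now remove the negative coefficients and replace $F$ by the identity. The objective will serve only to force certain inequalities to be equalities. Write $E=E^+-E^-$ and $F=F^+-F^-$ for the decompositions into positive and negative parts, and $\mathbf 1$ for a vector of ones.

**LEMMA 5.** Let $E,F$ be integer $m\times n$ matrices. There exist a non-negative integer matrix $B$ of order $3n+2m+3$ with no zero column, a positive integer vector $a$, and an affine map $b\mapsto c$ with integer coefficients, such that the following holds whenever (3.1) has a solution.

The vector $c$ is positive. The optimal programs of the Leontief model $(B,a,c)$ correspond one-to-one, through their first $n$ components, to the solutions $z$ of (3.1). Their other components are fixed affine functions of $z(t)$ and $t$.

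**PROOF.** We name each good by its rate of production. The goods are $z_j$ and $\bar z_j$ for $j\le n$, $y_k$ for $k\le m$, two goods $\rho$ and $\eta$, and $n+m+1$ further goods which we call *land*. Put $\varphi_k=1+(F^-\mathbf1)_k$.

The constraint belonging to a land good $\lambda$ is
$$h_\lambda+4\lambda\le c_\lambda+\int_0^t\lambda\,ds,\tag{7.1}$$
where the pair $(h_\lambda,c_\lambda)$ runs through
$$(z_j+\bar z_j,\ 1),\qquad \big(y_k+(F^-z+F^+\bar z)_k,\ \ \varphi_k+(F^+\mathbf1)_k\big),\qquad(\rho,\ 1).\tag{7.2}$$
The constraints belonging to $\rho$ and to $y_k$ are
$$\eta\le1+\int_0^t\rho\,ds,\tag{7.3}$$
$$(E^+z+E^-\bar z)_k+\varphi_k\eta\le b_k+(E^-\mathbf1)_k+\varphi_k+\int_0^ty_k\,ds.\tag{7.4}$$
The goods $z_j,\bar z_j,\eta$ have initial stock $1$ and are not used as capital, so their rows of $B$ are zero. Every good occurs on the left of (7.1) or (7.3), so no column of $B$ is zero.

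If (3.1) has a solution, letting $t\to0$ gives $b_k\ge-(E^-\mathbf1)_k$. Hence $c>0$.

Take as objective
$$\int_0^2\Big(\eta+\sum_\lambda(h_\lambda+\lambda)\Big)\,dt.$$
Every good has a positive integer coefficient in it. For any feasible program, integrating (7.1) gives
$$\int_0^2(h_\lambda+\lambda)\,dt\le2c_\lambda-\int_0^2\lambda\,dt.$$
Integrating the last of the constraints (7.1) up to time $t\le 2$ gives $\int_0^t\rho\,ds\le t$. So $\eta\le1+t$ by (7.3).

The objective is therefore at most $4+2\sum c_\lambda$. It attains this bound exactly when $\eta=1+t$ and, for every land good, $\lambda=0$ and $h_\lambda=c_\lambda$. By (7.2) these conditions say
$$\lambda=0,\qquad\bar z=\mathbf1-z,\qquad y_k=\varphi_k+(Fz)_k,\qquad\rho=1,\qquad\eta=1+t.\tag{7.5}$$

Under (7.5), the inequality (7.4) is precisely the $k$th row of (3.1). So a program attaining the bound yields a solution of (3.1). Conversely, if $z$ is a solution, the functions (7.5) are non-negative and form a feasible program attaining the bound. Since a solution exists, these are exactly the optimal programs. ∎

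## 8. EMBEDDING IN THE DUAL PROBLEM

**LEMMA 6.** Let $b$ range over a bounded set. Then Lemma 5 remains true, with another matrix $B$, when $a$ and $c$ exchange roles and the optimal programs are replaced by the functions $w(2-t)$, where $w$ is optimal for the dual problem.

**PROOF.** After time is reversed, the dual problem has one constraint for each variable. It says that a non-negative combination of the variables is at least a constant plus the integral of that variable from $0$ to $t$. The combinations are the columns of $B$, and the constants are the components of $a$.

Use the variables of Lemma 5. Form $\varphi_k$, $h_\lambda$, $c_\lambda$ and (7.4) from $-E,-F,-b$ in place of $E,F,b$. Reverse the inequalities (7.3) and (7.4), and replace (7.1) by
$$h_\lambda+\lambda\ge c_\lambda+\int_0^t\lambda\,ds.$$
In the reversed (7.4), add $\kappa\rho$ to the left side and $\kappa$ to the right side, where $\kappa$ is a positive integer exceeding every $b_k$. This makes the constant term positive. To each variable $x$ among $z_j,\bar z_j,\eta$ assign the constraint $5\rho\ge1+\int_0^tx\,ds$. Every constraint has a non-zero left side, so $B$ has no zero column.

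Take as cost $\int_0^2\big(\eta+\sum_\lambda(h_\lambda+4\lambda)\big)dt$, which has positive integer coefficients. For a feasible function,
$$\int_0^2(h_\lambda+4\lambda)\,dt\ge2c_\lambda+3\int_0^2\lambda\,dt.$$
Let $\lambda_*$ be the land variable paired with $\rho$. Then $\rho\ge1-\lambda_*$, and so $\int_0^2\eta\,dt\ge4-2\int_0^2\lambda_*\,dt$. The cost is therefore at least
$$4+2\sum_\lambda c_\lambda+\sum_\lambda\int_0^2\lambda\,dt.$$

It equals $4+2\sum c_\lambda$ exactly when (7.5) holds, with $-F$ in place of $F$. In that case the constraints with left side $5\rho$ are satisfied. The reversed (7.4) reads $-Ez\ge-b-\int_0^tFz\,ds$, which is (3.1). The conclusion follows as in Lemma 5. ∎

## 9. PROOF OF THE UNIVERSALITY THEOREM

Take $d+3$ registers $x_0,\dots,x_d,P_+,P_-$, and let $v_0$ be one unit in $P_+$. We use five instructions, writing each activity as input $\to$ output. A register that is not mentioned as an input is carried over by the activity that takes one unit of it to itself.

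| Instruction | Activities |
|---|---|
| LOAD | $P_+\to x_i$, for $i=0,\dots,d$ |
| TURN | $x_i\to x_{i-1}$, for each $i$ modulo $d+1$ |
| PLUS | $x_0\to x_0+P_+$ |
| MINUS | $x_0\to x_0+P_-$ |
| TEST | $P_++P_-\to0$, and $P_+\to0$ |

For an integer vector $\alpha=(\alpha_0,\dots,\alpha_d)$ define a finite word $\Gamma(\alpha)$ as follows. For $i=0,\dots,d$ in turn, write PLUS $\alpha_i$ times if $\alpha_i\ge0$, or MINUS $|\alpha_i|$ times if $\alpha_i<0$, and then write TURN. End the word with TEST.

**LEMMA 7.** Suppose the registers contain $x=(x_0,\dots,x_d)\ge 0$ and $P_+=P_-=0$. The word $\Gamma(\alpha)$ can be carried out if and only if $\alpha\cdot x\ge0$. In that case the activity levels are unique, and the registers return to their original contents.

**PROOF.** The levels in TURN, PLUS and MINUS are forced. Just before TEST the registers $x_i$ have made one full cycle, and $P_+-P_-=\alpha\cdot x$. The two activities of TEST must then have levels $P_-$ and $P_+-P_-$. This is possible exactly when $P_+\ge P_-$, and it empties both registers. ∎

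We now prove Theorems 1 and 2. Apply Lemma 4 to the five instructions with $\sigma_0=\text{LOAD}$. The resulting system depends on $d$ but not on $K$, and has $O(d)$ rows and controls. Number first the $d$ components of $g^{\mathrm{LOAD},0}$ belonging to the activities $P_+\to x_1,\dots,P_+\to x_d$.

Let $K\subset\Delta_d$ be non-empty, compact and convex. A point outside $K$ is separated from $K$ by a rational half-space, so $K$ is a countable intersection of such half-spaces. Put $x_0=1-x_1-\dots-x_d$ to make their inequalities homogeneous, and clear denominators. We obtain integer vectors $\alpha^1,\alpha^2,\dots$ with
$$K=\{(x_1,\dots,x_d)\in\Delta_d:\ \alpha^\nu\cdot x\ge0\text{ for all }\nu\}.$$
If $K$ is effectively closed, the sequence can be taken computable. Consider the schedule
$$\text{LOAD},\ \Gamma(\alpha^1),\ \Gamma(\alpha^2),\ \dots$$
Its first step places an arbitrary $x\ge0$ with $\sum_{i=0}^d x_i=1$ in the registers. By Lemma 7, this step extends to a plan if and only if $(x_1,\dots,x_d)\in K$, and the plan is then unique.

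Choose $\theta$ by Lemma 4. By parts (a) and (b), the set
$$\Big\{\int_0^2z\,dt:\ z\text{ solves (3.1)}\Big\}$$
displays $K$. In particular (3.1) has a solution.

Now apply Lemma 5. The integrals of the added components are determined by $\int_0^2z\,dt$, so $\operatorname{Opt}$ displays $K$. The initial stock is affine in $b$, and hence has the form $c_0+\theta c_1+\theta^2c_2$. By part (c) of Lemma 4, $\theta$ can be taken rational when $K$ is effectively closed. This proves Theorem 1.

Using Lemma 6 in place of Lemma 5 proves Theorem 2, since reversing time does not change $\int_0^2 w\,dt$. ∎

## 10. RELATED RESULTS

**PROOF OF THEOREM 3.** Sufficiency is contained in Theorem 1.

For necessity, consider a problem with rational data satisfying I and II. Its feasible functions are uniformly bounded [1, Lemma 14], say by the integer $R$. Let $S$ be the set of their integrals over $[0,T]$, and let $V$ be the optimal value.

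For $n\ge1$ put $h=T/n$. Let $S_n$ be the rational polytope of all sums $h\sum_{k<n}z_k$, where
$$0\le z_k\le R\mathbf1,\qquad Bz_k\le c+h\sum_{\nu\le k}Cz_\nu\qquad(0\le k<n).$$
Since $C\ge0$, the averages of a feasible function over the $n$ equal subintervals satisfy these inequalities. Thus $S\subset S_n$.

Conversely, let $s$ lie in every $S_n$. The associated step functions are uniformly bounded, have integral $s$, and violate the primal constraint by $O(1/n)$. A weak\* limit of a subsequence is feasible and has integral $s$. Hence $S=\bigcap S_n$.

Next let $V_n$ be the maximum of $h\sum a\cdot z_k$ subject to $z_k\ge0$ and $Bz_k\le c+h\sum_{\nu<k}Cz_\nu$. This is a rational number computable from $n$. The associated step functions are feasible, so $V_n\le V$. The proof of the duality theorem in [1, Sections 8 and 11] produces such step functions whose values tend to $V$ along a subsequence. So $\sup V_n=V$.

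It follows that $\operatorname{Opt}$ is the intersection of the decreasing, computable sequence of rational polytopes
$$\bigcap_{k\le n}\big(S_k\cap\{s:a\cdot s\ge V_k\}\big).$$
Projection commutes with decreasing intersections of compact sets. Inequalities describing the projection of a rational polytope can be computed by Fourier–Motzkin elimination. The projection of $\operatorname{Opt}$ is therefore compact, convex and effectively closed. It is non-empty by the duality theorem. ∎

**PROOF OF THEOREM 4.** Use the constraint system of Section 9 in dimension $d+1$, with the compact convex set
$$K=\{(x/2,r/2):x\in\Delta_d,\ 0\le r\le f(x)\}\subset\Delta_{d+1}.$$
Its first $d+1$ controls vanish after $I_0$, and the vector of their integrals ranges exactly over $K$. Given $x\in\Delta_d$, add the conditions
$$2\int_0^tz_i\,ds=x_i\quad\text{when }u_1=1\qquad(i=1,\dots,d).$$
The vector $x$ enters only the constant terms, and it does so linearly.

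Add the rows $z\le\mathbf1$, and maximize $2\int_0^2z_{d+1}\,dt$. This is a primal problem with constant integer matrices, and the rows $z\le\mathbf 1$ ensure Hypothesis I. Its value is $\max\{r:(x/2,r/2)\in K\}=f(x)$. ∎

**REMARK.** Hypothesis II cannot be added to Theorem 4. Under I and II there are optimal prices bounded independently of $c$ [1, Lemma 15]. So $V$ is Lipschitz on $c\ge0$, which excludes $f(x)=\sqrt{x_1}$.

Hypothesis II also governs the computability of the value. With rational data satisfying I and II, the proof of Theorem 3 approximates $V$ effectively from both sides. Under I alone, take $f$ constant in Theorem 4. Then every number in $[0,1]$ that is the limit of a computable decreasing sequence of rationals is the value of a problem with rational data. Some such numbers are not computable.

## 11. AN APPLICATION: A LEONTIEF MODEL WITH NO COMPUTABLE SOLUTION

Tyndall obtains optimal solutions as weak\* limits of solutions of finite problems. Theorem 5 says that no construction can make this step effective, even for one model with integer data.

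The theorem is analogous to the example of Pour-El and Richards for differential equations [16]. It differs from the non-computability results for finite linear programs [17], which concern the dependence of the optimizer on real data. It does not follow from Theorem 1, because a non-empty effectively closed convex set of finite dimension contains a computable point [18]. We need a schedule that leaves infinitely many decisions open and restricts them much later.

Take $d=2$ and the registers of Section 9, and let $v_0$ be one unit in $x_0$. Replace LOAD by an instruction BRANCH with the activities
$$\begin{array}{lll}
\text{low:}&x_0\to x_0,& x_1\to\frac34x_0+\frac14x_1,\\[3pt]
\text{high:}&x_0\to\frac14x_0+\frac34x_1+\frac9{16}x_2,\qquad& x_1\to x_1+\frac{15}{16}x_2,
\end{array}$$
and $x_2\to\frac1{16}x_2$. Our schedules consist of BRANCH instructions, numbered $0,1,\dots$, and words $\Gamma(\alpha)$.

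Before the $n$th BRANCH the registers $(x_0,x_1,x_2)$ contain $(1-\mu_n,\mu_n,q_n)$, where $0\le\mu_n\le1$ and $q_n\ge0$. Let $\beta_n$ be the total level of the two high activities in that step, and $\delta_n$ the level of the second one. Then
$$\mu_{n+1}=\frac{\mu_n+3\beta_n}{4},\qquad q_{n+1}=\frac{q_n+9\beta_n+6\delta_n}{16},\qquad 0\le\mu_n-\delta_n\le1-\beta_n.\tag{11.1}$$

Call a sequence of such steps *pure* if every $\beta_n$ is $0$ or $1$. Each binary sequence $(\beta_n)$ determines a pure sequence of steps. In it $\delta_n=\beta_n\mu_n$, and so $q_n=\mu_n^2$ by induction.

**LEMMA 8.** Given $n<s$ and bits $\epsilon_n,\dots,\epsilon_{s-1}$, one can compute an integer vector $\alpha$ with the following properties. Consider the inequality $\alpha\cdot(1-\mu_s,\mu_s,q_s)\ge0$.

(a) It holds for every pure sequence with $\beta_k=\epsilon_k$ for $n\le k<s$.

(b) For every sequence of steps, pure or not, it implies $|\beta_n-\epsilon_n|\le\frac13$.

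**PROOF.** Put $\omega_n=\frac12$ and $\omega_{k+1}=(\omega_k+3\epsilon_k)/4$, so that $0\le\omega_k\le1$. Define
$$\Phi_k=q_k-2\omega_k\mu_k+\omega_k^2.$$
Substituting (11.1) gives
$$16\Phi_{k+1}-\Phi_k=\begin{cases}(9-6\omega_k)\beta_k+6\delta_k&\text{if }\epsilon_k=0,\\ (9+6\omega_k)(1-\beta_k)-6(\mu_k-\delta_k)&\text{if }\epsilon_k=1.\end{cases}$$
In both cases the right side is at least $3|\beta_k-\epsilon_k|$, and it vanishes if $\beta_k=\epsilon_k$.

Take the inequality $16^{s-n}\Phi_s\le\frac14$. Since $x_0+x_1=1$, it can be written as $\alpha\cdot x\ge0$ with $\alpha$ an integer vector.

In case (a), $16^{s-n}\Phi_s=\Phi_n=(\mu_n-\frac12)^2\le\frac14$.

In general, $16^{s-n}\Phi_s\ge\Phi_n+3|\beta_n-\epsilon_n|$, and $\Phi_n=q_n-\mu_n+\frac14\ge-\frac34$. This gives (b). ∎

**PROOF OF THEOREM 5.** We construct a computable schedule by the finite injury method of Friedberg and Muchnik [19]. Let $\phi_0,\phi_1,\dots$ enumerate the partial computable functions from the non-negative integers to the rationals.

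During the construction some bits $\epsilon_k$ are fixed, and a fixed bit is never changed. Each index $e$ has a marker $m_e$. At the start $m_e=e$, and every index is *waiting*.

At stage $s=1,2,\dots$, append BRANCH number $s-1$ to the schedule. Then look for the least waiting $e$ such that $m_e<s$ and the computation of $\phi_e(m_e)$ halts within $s$ steps. If there is one, it *acts* as follows.

1. Fix $\epsilon_{m_e}=0$ if $\phi_e(m_e)\ge\frac12$, and $\epsilon_{m_e}=1$ otherwise.
2. Fix to $0$ every bit $\epsilon_k$ with $m_e<k<s$ that is not yet fixed.
3. Append $\Gamma(\alpha)$, where $\alpha$ is given by Lemma 8 for $n=m_e$, $s$, and these bits.
4. Declare that $e$ is no longer waiting. For every $e'>e$, set $m_{e'}=s+e'$ and declare $e'$ waiting.

At all times $m_e\ge e$, the markers increase with $e$, and the marker of a waiting index rests on a bit that is not fixed. The search is therefore finite, step 1 is legitimate, and the schedule is computable.

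The schedule has a plan. Indeed, take the pure sequence that follows the fixed bits and is $0$ elsewhere. It passes every test, by Lemmas 7 and 8(a).

By induction on $e$, each index acts only finitely often, and each marker reaches a final position. If $\phi_e$ is total, then $e$ acts with its marker in that position. By Lemma 8(b), every plan then satisfies
$$|\beta_{m_e}-\phi_e(m_e)|\ge\tfrac16.$$
So for no plan can the numbers $\beta_n$ be computed to within $\frac17$.

Apply Lemma 4 with $\sigma_0=\text{BRANCH}$. We obtain a constraint system with rational $b$ that has a solution. By parts (a) and (c), each $\beta_n$ is a computable multiple of the integral of two controls over a period which can be computed from $n$. Hence no solution is computable.

Lemma 5 now gives a Leontief model with rational data and no computable optimal program. Lemma 6 gives one with no computable optimal prices. Multiply $c$ in the first model, and $a$ in the second, by a common denominator. This only rescales the solutions concerned.

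Finally, place the two models side by side, with a block diagonal matrix $B$. An optimal solution of either problem for the combined model restricts to an optimal solution for each block. So the combined model has no computable optimal solution of either problem. ∎
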